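\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rems}[thm]{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Le}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ldim}{\underline{\dim}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A structure theorem for measure-valued shape derivatives of the area of rectifiable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the area of an $m$-dimensional rectifiable set in $\R^d$, $2\le m<d$, counted with integer multiplicity, and assume that its shape derivative is a measure. We prove that this derivative splits into a term acting on the normal part of the vector field and a term carried by a set of Hausdorff dimension at most $m-1$. The second term does not charge sets of dimension less than $m-1$. This extends Brakke's perpendicularity theorem from the absolutely continuous part of the first variation of an integral varifold to its whole part of dimension greater than $m-1$. The main step is to show that, outside a set of dimension at most $m-1$, every point of positive density has a unique tangent cone, which is a plane. We also find the sharp dimension bound for the set where a given H\"older rate of convergence to this plane fails.
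\end{abstract}

\section{Introduction}

The structure theorem of Hadamard and Zol\'esio \cite{DZ} expresses the fact that a shape does not change when it slides along itself. If $J$ is shape differentiable at a smooth domain $\Omega$ with unit normal $\nu$, then
\[
dJ(\Omega)(X)=g(X|_{\partial\Omega}\cdot\nu)
\]
for a distribution $g$ on $\partial\Omega$. Fr\'emiot and Soko\l owski \cite{FS} found the additional terms that appear at the tips of a plane crack. Sturm \cite{Sturm} unified these results. For a sufficiently smooth compact $m$-dimensional submanifold $M\subset\R^d$ with boundary, he obtained
\begin{equation}\label{eq:sturm}
dJ(M)(X)=h(X^\perp)+g(X|_{\partial M}\cdot\nu),
\end{equation}
where $X^\perp$ is the normal part of $X$ and $\nu$ is now the outer conormal. Tangential motion is thus felt only on a set of dimension $m-1$. The model case is the area $J(M)=\Ha^m(M)$. Here $h$ is given by the mean curvature and $g$ is integration over $\partial M$.

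The proof of \eqref{eq:sturm} applies Nagumo's theorem to smooth vector fields tangent to $M$, and a rough set may have very few of them. Lamboley and Pierre \cite{LP} proved a structure theorem for sets of finite perimeter. It yields a single functional on an abstract space of normal traces, and does not separate the two terms in \eqref{eq:sturm}.

For the area, more is known from geometric measure theory. Suppose that $M$ is rectifiable with integer multiplicity and that $dJ(M)$ is a measure. In other words, $M$ is an integral varifold of locally bounded first variation. Brakke \cite[5.8]{Brakke} proved that the part of $dJ(M)$ which is absolutely continuous with respect to area is normal to $M$. His underlying decay estimates were sharpened by Sch\"atzle \cite{Sch} and Menne \cite{Menne}. These results hold $\Ha^m$-almost everywhere and do not see the singular part of $dJ(M)$. That part is often called the generalised boundary, although it can have any dimension between $m-1$ and $m$. It has been analysed under further hypotheses by Mantegazza \cite{Man}, for curvature varifolds, and by De Masi \cite{DM}, for free boundaries.

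In this paper we prove, for $2\le m<d$ and under Brakke's hypotheses alone, that
\begin{equation}\label{eq:intro}
dJ(M)(X)=h(X^\perp)+g(X|_\Sigma),\qquad \dim_{\Ha}\Sigma\le m-1 .
\end{equation}
Here $h$ and $g$ are vector measures. The first vanishes on sets of dimension at most $m-1$, and the second on sets of dimension less than $m-1$. Our description of $g$ is at the level of Hausdorff dimension. We do not determine its direction, and we do not claim that $\Sigma$ is rectifiable.

Since $h$ may be singular, even the meaning of $X^\perp$ in \eqref{eq:intro} requires a regularity theorem. For real multiplicities bounded below by one, and $dJ(M)$ still a measure, we show that $M$ has a unique tangent plane at all points of positive density outside a set of dimension at most $m-1$. For $0<\alpha<1$, the mean distance to this plane in a ball of radius $r$ is $o(r^{1+\alpha})$ outside a set of dimension at most $m-1+\alpha$. Both bounds are sharp. To our knowledge this is new even for bounded mean curvature. In that case stratification, cf.\ \cite{NV}, provides \emph{some} planar tangent cone outside a set of dimension $m-1$, but not its uniqueness. For stationary integral varifolds, the recent preprint \cite{OAI} gives the stronger conclusion that the whole singular set has dimension at most $m-1$. This cannot hold in our class, where the singular set may have positive area \cite[6.1]{Brakke}.

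As in \cite{Brakke}, perpendicularity follows from a decay estimate and from the fact that tangential forces are of higher order near a plane. Brakke's decay argument uses that the sheets of $M$ coincide on most of a small ball, which may fail at the points that matter here. We use instead that the spread of the sheets around their average is almost subharmonic. The associated Riesz measures can be added up over all scales into one finite measure that controls the flatness of $M$.

In Section~\ref{sec:pre}, we fix the notation and derive a mean value identity.

In Section~\ref{sec:plane}, we estimate the height, the tilt and the tangential force near a plane.

In Section~\ref{sec:tangent}, we construct the controlling measure and obtain the tangent planes.

In Section~\ref{sec:main}, we prove the structure theorem.

In Section~\ref{sec:appl}, we give applications and examples showing sharpness.

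\section{Preliminaries}\label{sec:pre}

\subsection{The shape derivative of the area}

Throughout, $2\le m<d$, $n:=m-1$, and $D\subset\R^d$ is open. Balls $B(y,r)$ are closed, and $B_r:=B(0,r)$. An $m$-dimensional subspace $T$ is identified with the orthogonal projection onto it, and $T^\perp:=I-T$. We write $\Div_TX:=\tr(T\,DX)$ and $\Delta_Tf:=\tr(T\,D^2f)$.

Let $M\subset D$ be a countably $m$-rectifiable set with an $\Ha^m$-integrable multiplicity $\vartheta$. \emph{We assume throughout that $\vartheta\ge1$.} Put $\mu:=\vartheta\,\Ha^m|_M$ and $J(M):=\mu(D)$. The associated varifold $V$ is the image of $\mu$ under $x\mapsto(x,T_xM)$, where $T_xM$ is the approximate tangent space; see \cite{Simon}. If $M$ and $\vartheta$ are transported by the flow of $X\in C^1_c(D,\R^d)$, the area formula gives
\[
dJ(M)(X)=\delta V(X):=\int\Div_TX(x)\,dV(x,T).
\]
\emph{We also assume throughout that $dJ(M)$ is of order zero.} Thus there are a Radon measure $\sigma$ on $D$ and a Borel unit vector field $\eta$ with
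\[
\delta V(X)=\int X\cdot\eta\,d\sigma .
\]

\begin{defin}
We say that $M$ has the \textbf{tangent plane} $T_y$ at $y\in D$ if the rescalings of $V$ by $x\mapsto(x-y)/r$ converge, as $r\to0$, to the plane $T_y$ with a constant multiplicity in $(0,\infty)$. At such a point we put $X^\perp(y):=T_y^\perp X(y)$.
\end{defin}

We use two classical results. The first is the Sobolev inequality \cite[7.1, 7.3]{Allard}, see also \cite{MS}: for $0\le f\in C^1_c(D)$,
\begin{equation}\label{eq:sob}
\Big(\int f^{m/n}\,d\mu\Big)^{n/m}\le C\int|T\nabla f|\,dV+C\int f\,d\sigma,\qquad C=C(d).
\end{equation}
The second is the constancy theorem \cite[41.1]{Simon}: an $m$-varifold in an open ball which has zero first variation and is supported in an affine $m$-plane is that plane with constant multiplicity.

We also note Green's identity. For $f\in C^2(D)$ and $\varphi\in C^2_c(D)$,
\begin{equation}\label{eq:green}
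\int(\varphi\,\Delta_Tf-f\,\Delta_T\varphi)\,dV=\delta V(\varphi\nabla f-f\nabla\varphi).
\end{equation}

\subsection{Local dimensions}

The lower local dimension of a Radon measure $\omega$ is
\[
\ldim(\omega,y):=\sup\{s\ge0:\ \omega(B(y,r))=O(r^s)\text{ as }r\to0\}.
\]
The following facts are standard; see \cite[Chapters 2 and 10]{Falconer} and the differentiation theorem of Besicovitch \cite[\S4]{Simon}.
\begin{itemize}
\item[(D1)] The set $\{\ldim(\omega,\cdot)\le s\}$ has Hausdorff dimension at most $s$.
\item[(D2)] The restriction of $\omega$ to $\{\ldim(\omega,\cdot)>s\}$ vanishes on sets of Hausdorff dimension at most $s$.
\item[(D3)] If $\omega'$ is another Radon measure, then $\ldim(\omega',y)\ge\ldim(\omega,y)$ for $\omega$-a.e.\ $y$. In particular $\ldim(\omega,y)\le d$ for $\omega$-a.e.\ $y$.
\end{itemize}

\begin{defin}
The \textbf{edge set} of $M$ is $\Sigma:=\{y\in D:\ \ldim(\sigma,y)\le n\}$.
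\end{defin}

By (D1) we have $\dim_{\Ha}\Sigma\le n$. If $M$ is a compact $C^2$-submanifold with $\vartheta=1$, then $\Sigma=\partial M$.

\subsection{A mean value identity}

Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi=1$ on $[0,\frac12]$, $\phi'<0$ on $(\frac12,1)$ and $\phi=0$ on $[1,\infty)$. Let $\psi(t):=\int_t^\infty s\phi(s)\,ds$. Given a centre $y$, we write $\xi:=x-y$, $\phi_r(x):=\phi(|\xi|/r)$, $\psi_r(x):=\psi(|\xi|/r)$ and
\begin{gather*}
A_r(f):=r^{-m}\int f\phi_r\,d\mu,\qquad \theta_r:=r^{-n}\sigma(B(y,r)),\\
W_r(f):=r^{-m}\int f\,\big|\phi'(|\xi|/r)\big|\,\frac{|T^\perp\xi|^2}{r|\xi|}\,dV .
\end{gather*}
The next lemma is a weighted form of Allard's monotonicity formula.

\begin{lem}\label{lem:mean}
If $B(y,r)\subset D$ and $f\in C^2(D)$, then
\begin{equation}\label{eq:mean}
r\frac{d}{dr}A_r(f)=r^{2-m}\int\psi_r\,\Delta_Tf\,dV+W_r(f)-r^{-m}\delta V(f\phi_r\xi+r^2\psi_r\nabla f).
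\end{equation}
The last term is bounded by $\theta_r\sup_{B(y,r)}(|f|+r|\nabla f|)$.
\end{lem}

\begin{proof}
Since $r^2\nabla\psi_r=-\phi_r\xi$, the tangential divergence of the test field is
\[
f\Big(m\phi+\frac{|\xi|}{r}\phi'\Big)+f|\phi'|\frac{|T^\perp\xi|^2}{r|\xi|}+r^2\psi_r\Delta_Tf ,
\]
with $\phi,\phi'$ evaluated at $|\xi|/r$. The first summand integrates to $-r^{m+1}\frac d{dr}A_r(f)$.
\end{proof}

Let $y\in D\setminus\Sigma$. Then $\theta_r$ decays like a positive power of $r$. Taking $f=1$, we see that $A_r(1)$ has a finite limit $A_0(y)$ as $r\to0$ and that $W_r(1)/r$ is integrable near zero. We put
\[
M^*:=\{y\in D\setminus\Sigma:\ A_0(y)>0\}.
\]
At the remaining points of $D\setminus\Sigma$ we have $\mu(B(y,r))=o(r^m)$.

We denote by $E(\Lambda,\delta,R)$ the set of all $y$ such that $B(y,R)\subset D$ and
\begin{equation}\label{eq:E}
\Lambda^{-1}\le A_r(1)\le\Lambda\quad\text{for }0<r\le R,\qquad
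\int_0^R\big(W_r(1)+\theta_r\big)\frac{dr}r\le\delta .
\end{equation}
For each $y\in M^*$ there is a $\Lambda$ such that, for every $\delta>0$, the point $y$ belongs to $E(\Lambda,\delta,R)$ for small $R$.

Finally, flatness is measured by
\[
\beta(y,r):=r^{-m-1}\inf_P\int_{B(y,r)}\dist(x,P)\,d\mu,
\]
where $P$ runs over the affine $m$-planes. The quantities $A_r(1)$, $W_r(1)$, $\theta_r$ and $\beta$ are invariant under rescaling.

\section{Estimates near a plane}\label{sec:plane}

Let $P_0:=\R^m\times\{0\}$ and write $x=(x',x'')$. Balls in $\R^m$ carry a prime. The tilt of a plane $T$ is
\[
e(T):=\tr(TP_0^\perp)=\tr(T^\perp P_0)=\tfrac12|T-P_0|^2 .
\]
We fix the exponents
\[
\kappa:=\frac1{2m},\qquad p:=\Big(1-\frac\kappa2\Big)\frac mn,\qquad 1+\gamma:=\frac{2p}{p+1+\kappa}.
\]
Then $1+\kappa<p<m/n\le2$, and hence $1<1+\gamma<p$.

\subsection{Height and tilt}

As $\delta V$ is only a measure, we measure heights in $L^1$. The following estimate is modelled on that of Boccardo and Gallou\"et \cite{BG} for elliptic equations with measure data.

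\begin{lem}\label{lem:height}
Let $B_8\subset D$, $\mu(B_8)\le\Lambda$, $b\in\R^{d-m}$ with $|b|\le1$, and $0<a\le1$. Suppose that
\[
\int_{B_8}|x''-b|\,d\mu+\sigma(B_8)\le a .
\]
Put $z:=(x''-b)/a$ and $w:=(1+|z|^2)^{1/2}$, and let $\tau:=a^{-1}w^{-1-\kappa}e(T_xM)\,\mu$. Then, with $C=C(d,\Lambda)$,
\begin{gather}
\tau(B_7)\le Ca,\qquad \int_{B_6}w^p\,d\mu\le C,\label{eq:height}\\
\int_{B_6}\big(e(T_xM)+|x''-b|^2\big)\,d\mu\le Ca^{1+\gamma}.\label{eq:tilt}
\end{gather}
\end{lem}

\begin{proof}
Let $G(t):=t-\frac12t^{1-\kappa}$. The Hessian of $G(w)$ with respect to $z$ is
\[
G'(w)w^{-1}(I-D_zw\otimes D_zw)+G''(w)\,D_zw\otimes D_zw\ \ge\ c\,w^{-1-\kappa}I .
\]
Hence $f:=aG(w)$ satisfies $\Delta_Tf\ge ca^{-1}w^{-1-\kappa}e(T)$. Moreover $0\le f\le a+|x''-b|$ and $|\nabla f|\le1$. Using \eqref{eq:green} with a cut-off function between $B_7$ and $B_8$, we get $\tau(B_7)\le Ca$.

Next, $|T\nabla w^{1-\kappa/2}|\le a^{-1}w^{-\kappa/2}e(T)^{1/2}$. By the Cauchy--Schwarz inequality, the integral of this function over $B_7$ is at most
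\[
a^{-1}\big(a\,\tau(B_7)\big)^{1/2}\Big(\int_{B_7}w\,d\mu\Big)^{1/2}\le C .
\]
Also $\int_{B_7}w\,d\sigma\le C$, since $w\le C/a$ on $B_7$. We apply \eqref{eq:sob} to $w^{1-\kappa/2}$ times a cut-off function and obtain the second bound in \eqref{eq:height}.

Splitting $B_6$ into $\{w\le K\}$ and $\{w>K\}$ gives
\[
\int_{B_6}e(T_xM)\,d\mu\le CK^{1+\kappa}a^2+CK^{-p}.
\]
For $K=a^{-2/(p+1+\kappa)}$, both terms equal $Ca^{1+\gamma}$. Finally, $|x''-b|^2\le Ca^pw^p$ on $B_6$.
\end{proof}

\subsection{The tangential force}

The next lemma is the only place where integer multiplicity is used. Its proof is in the spirit of Allard's strong constancy lemma \cite{Allard86}.

\begin{lem}\label{lem:force}
Under the assumptions of Lemma~\ref{lem:height}, let $b=0$ and let $\vartheta$ be integer valued. Let $\phi_1$ be centred at the origin. Then for every unit vector $v\in P_0$,
\[
|\delta V(\phi_1v)|\le C(d,\Lambda)\,a^{1+\gamma}.
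\]
\end{lem}

\begin{proof}
We may assume that $a$ is small. For $x'\in B_4'$, let $N(x')$ be the sum of $\vartheta$ over the points $(x',x'')\in M$ with $|x''|\le1$. This is a nonnegative integer almost everywhere. By the area formula,
\[
\int\varphi N\,dx'=\int_{|x''|\le1}\varphi(x')\,j(T)\,dV,
\]
where the Jacobian $j(T)$ of the projection $T\to P_0$ satisfies $1-e(T)\le j(T)\le1$. We have $|P_0Tv-v|\le e(T)$ and $|P_0^\perp Tv|^2\le e(T)$. Since $\phi_1$ is radial,
\[
|P_0^\perp\nabla\phi_1(x)|\le C|x''|,\qquad |P_0\nabla\phi_1(x)-\nabla\phi_1(x',0)|\le C|x''|^2 .
\]
Thus \eqref{eq:tilt} yields
\[
\delta V(\phi_1v)=\int\partial_v\phi_1(x',0)\,N\,dx'+O(a^{1+\gamma}).
\]
It therefore suffices to find a constant $N_0$ with
\begin{equation}\label{eq:N}
\int_{B_1'}|N-N_0|\,dx'\le Ca^{1+\gamma}.
\end{equation}

Test $\delta V$ with the fields $\varphi(x')\phi(|x''|/2)\,v$, $v\in P_0$. Using \eqref{eq:tilt} in the same way, we find
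\[
\nabla N=\mathsf f+\Div\mathsf F
\]
in the interior of $B_4'$. Here $\mathsf f$ and $\mathsf F$ are vector and matrix valued measures on $B_4'$, of mass at most $Ca$ and $Ca^{1+\gamma}$, respectively. Let $\Gamma$ be the fundamental solution of the Laplacian in $\R^m$, and put
\[
U:=\Gamma*(\Div\mathsf f+\Div\Div\mathsf F).
\]
Then $H:=N-U$ is harmonic in the interior of $B_4'$. The action of $\nabla H$ on a bounded family of test functions is $O(a)$. So $|\nabla H|\le Ca$ on $B_3'$, by the mean value property.

Let $\chi_r$ be the mollifier on $\R^m$ proportional to $\phi(|\cdot|/r)$, and consider the open set
\[
Z:=\Big\{\sup_{0<r<1}|\chi_r*U|>\tfrac18\Big\}.
\]
We apply the weak type estimates for the Riesz potential of order one and for maximal singular integrals \cite[Chapters II and V]{Stein} to $\mathsf f$ and $\mathsf F$, respectively. They give
\[
\Le^m(Z)\le Ca^{m/n}+Ca^{1+\gamma}\le Ca^{1+\gamma}.
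\]
On $B_2'\setminus Z$ we have $|\chi_r*N-H(0)|\le\frac14$ for all $r<1$. Hence $N$ equals a fixed integer $N_0$ almost everywhere on this set. Since $\int N\le\Lambda$, we have $N_0\le C$.

For $x'\in Z\cap B_1'$, let $r:=\dist(x',\R^m\setminus Z)$, which is small. The bound for $\chi_{12r}*N$ at a nearest point of the complement of $Z$ gives $\int_{B'(x',5r)}N\le Cr^m$. By Vitali's covering lemma, $\int_{Z\cap B_1'}N\le C\Le^m(Z)$. This proves \eqref{eq:N}.
\end{proof}

\section{Tangent planes}\label{sec:tangent}

In this section the multiplicity $\vartheta\ge1$ may be real valued.

\subsection{One step of the iteration}

If $M$ is the graph of a function $f$, then $r^n\beta(y,r)$ behaves like the mass of $|D^2f|$ in a ball of radius $r$. We show that in general this quantity is controlled by a measure, up to an arbitrarily small loss in the exponent.

\begin{proposition}\label{prop:step}
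For $\Lambda\ge1$ and $\eps,\rho\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Suppose that $0\in E:=E(\Lambda,\delta,40)$, and put
\[
a:=\inf_P\int_{B_8}\dist(x,P)\,d\mu+\delta^{-1}\sigma(B_8).
\]
Then there is a measure $\omega$ of mass at most $a$ such that every $y\in E\cap B_1$ admits a radius $s\in(0,\rho]$ with
\begin{align}
\beta(y,s)&\le s^{-n-\eps}\,\omega(B(y,8s)),\label{eq:step1}\\
\sup_{s\le r\le2}\beta(y,r)&\le\delta^{-1}s^{-n-\eps}\,\omega(B(y,8s)).\label{eq:step2}
\end{align}
\end{proposition}

\begin{proof}
Constants $c,C$ depend only on $d$, $\Lambda$ and $\eps$. We may decrease $\rho$, and so we may assume $C\rho^{\eps/2}\le1$ for the finitely many constants that occur.

Suppose that the assertion fails for varifolds $V_j$ with $\delta_j\to0$. Then $a_j>0$, because the case $a=0$ is trivial. We pass to subsequences freely. By \eqref{eq:E}, the $V_j$ converge in the interior of $B_{20}$ to a varifold $V_\infty$ with zero first variation.

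We shall choose measures $\omega_j$ of mass at most $a_j$ with $\omega_j\ge ca_j\Le^d|_{B_2}$. For each $j$ there is then a point $y_j\in E_j\cap B_1$ without an admissible radius, and we may assume $y_j\to y$. Note that $\beta_j(y_j,r)\le r^{-m-1}a_j$ for $r\le2$. So for any $s$ independent of $j$, the inequality \eqref{eq:step2} holds automatically when $j$ is large.

\medskip\noindent\emph{Step 1: the case $\inf a_j>0$.}
Let $E_\infty$ be the Hausdorff limit of the closures of $E_j\cap B_1$, and let $q\in E_\infty$. The bound for $W_r(1)$ in \eqref{eq:E} gives $x-q\in T$ for $V_\infty$-a.e.\ $(x,T)$ with $x\in B_{18}$. Testing the first variation with fields $\varphi(x)(x-q)$ shows that $\mu_\infty$ is homogeneous of degree $m$ about $q$ there. Hence $\beta_\infty(q,r)$ is independent of $r\le2$.

Suppose that $E_\infty$ lies in an affine $n$-plane $L$. We take
\[
\omega_j:=ca_j\big(\Ha^n|_{L\cap B_2}+\Le^d|_{B_2}\big).
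\]
By weak convergence,
\[
\limsup_j\beta_j(y_j,\rho)\le C\beta_\infty(y,2\rho)=C\beta_\infty(y,1)\le C\liminf_j a_j .
\]
Since $\omega_j(B(y_j,8\rho))\ge ca_j\rho^n$ for large $j$, the radius $s=\rho$ is admissible.

Otherwise $E_\infty$ contains $m+1$ affinely independent points $q_i$. The conditions $x-q_i\in T$ force $\mu_\infty|_{B_{18}}$ to be carried by their affine hull. Then $\beta_j(y_j,\rho)\to0$, and $s=\rho$ is admissible for $\omega_j:=ca_j\Le^d|_{B_2}$. In both cases we have a contradiction.

\medskip\noindent\emph{Step 2: blow-up in the case $a_j\to0$.}
After rotations, the optimal planes in the definition of $a_j$ are $\{x''=b_j\}$. The lower bound in \eqref{eq:E} gives $b_j\to0$ and $y\in P_0$. We use Lemma~\ref{lem:height} and its notation $z_j,w_j,\tau_j$.

By the constancy theorem, $V_\infty$ is the plane $P_0$ with a multiplicity $\Theta\in[c,C]$ in the interior of $B_8$. Let $\lambda$ be the weak limit of the images of $\mu_j|_{B_6}$ under $x\mapsto(x',z_j(x))$. Then $\int(1+|z|^p)\,d\lambda\le C$. By \eqref{eq:height} the $z_j$ are uniformly integrable. Therefore
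\begin{equation}\label{eq:conv}
\int F(x,T,z_j(x))\,dV_j\to\int F((x',0),P_0,z)\,d\lambda(x',z)
\end{equation}
for continuous $F$ with $|F|\le\mathrm{const}\cdot(1+|z|)$ whose $x$-support lies in the interior of $B_6$.

Let $u:\R^m\to\R^{d-m}$ be harmonic in the interior of $B_6'$, and let $\Psi$ be a smooth convex function with bounded gradient. The function $f_j:=a_j\Psi(z_j-u(x'))$ and its gradient are locally bounded there, uniformly in $j$. By convexity,
\[
\Delta_Tf_j\ge-a_j\,D\Psi(z_j-u)\cdot\Delta_Tu,
\]
and $\Delta_Tu=O(|T-P_0|)$. We insert $f_j$ in \eqref{eq:green} with $\varphi\ge0$, divide by $a_j$, and use $\sigma_j(B_8)\le\delta_ja_j$ and \eqref{eq:conv}. This shows:
\begin{equation}\label{eq:subh}
\text{the $x'$-marginal of }\Psi(z-u(x'))\,\lambda\text{ is subharmonic in the interior of }B_6' .
\end{equation}
By approximation, \eqref{eq:subh} also holds for $\Psi=|\cdot|$ and $\Psi=|\cdot|^p$. We draw three conclusions.

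First, taking $\Psi$ linear, the $x'$-marginal of $z\lambda$ is $\Theta u\,dx'$ with $u$ harmonic and $\|u\|_{C^2(B_5')}\le C$. From now on $u$ denotes this function. Second, the $x'$-marginal $v$ of $|z-u(x')|\lambda$ is subharmonic and has mass at most $C$ on $B_5'$. Hence $\Delta v$ is a nonnegative measure with $\Delta v(B_4')\le C$. Third, the means of a subharmonic distribution increase with the radius. So, with $\phi_r$ centred at $y$,
\begin{equation}\label{eq:Lp}
r^{-m}\int\phi_r|z|^p\,d\lambda\le C\qquad\text{for }0<r\le1 .
\end{equation}
We now choose
\[
\omega_j:=c\Big((\sigma_j+\tau_j)|_{B_7}+a_j(\Delta v+\Le^m)|_{B_4'}+a_j\Le^d|_{B_2}\Big),
\]
where $B_4'$ is regarded as a subset of $P_0$. This choice does not depend on the points $y_j$. Let $s_j$ be the largest $s\in(0,\rho]$ such that
\begin{equation}\label{eq:stop}
(\sigma_j+\tau_j)(B(y_j,s))\ge a_js^{m-2+\eps/2},
\end{equation}
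and let $s_j:=0$ if there is none. In the next two steps $A_r$, $W_r$ and $\theta_r$ refer to $V_j$ and the centre $y_j$.

\medskip\noindent\emph{Step 3: $s_j=0$ for large $j$.}
Let $s>0$ and $s_j\le s\le4$. For large $j$, the definition of $s_j$ and the bound $\sigma_j(B_8)\le\delta_ja_j$ give
\[
\int_s^4\theta_r\,dr\le Ca_j .
\]
The function $f:=a_jw_j$ is positive, convex and $1$-Lipschitz, and $A_4(f)\le Ca_j$. Integrating \eqref{eq:mean} from $s$ to $4$, we get
\[
A_s(f)\le Ca_j+f(y_j)\int_s^4\theta_r\,\frac{dr}r .
\]
The last integral is at most $\min(\delta_j,Ca_j/s)$, and $f(y_j)\le\Lambda A_s(f)+s$. For large $j$ we can absorb $A_s(f)$ and obtain
\begin{equation}\label{eq:As}
A_s(f)\le Ca_j .
\end{equation}
If $s_j>0$, then \eqref{eq:As} and \eqref{eq:stop} yield, for $s_j\le r\le2$,
\[
\beta_j(y_j,r)\le\frac Cr A_{2r}(f)\le\frac{Ca_j}{s_j}\le Cs_j^{-n-\eps/2}\,\omega_j(B(y_j,s_j)).
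\]
So $s_j$ would be admissible. Hence $s_j=0$. Letting $s\to0$ in \eqref{eq:As}, we see that $\zeta_j:=z_j(y_j)$ satisfies $|\zeta_j|\le C$. We may assume $\zeta_j\to\zeta$.

\medskip\noindent\emph{Step 4: the sheets meet at $y$.}
Now take $f:=1-\exp(-|z_j-\zeta_j|^2)$. Then $0\le f\le1$, $f(y_j)=0$ and $|\nabla f|\le C/a_j$. As $\zeta_j$ is bounded,
\[
\int_{B(y_j,r)}|\Delta_Tf|\,dV_j\le Ca_j^{-1}\tau_j(B(y_j,r)).
\]
We integrate \eqref{eq:mean} from $0$ to $r\le\rho$. Using \eqref{eq:E} and the failure of \eqref{eq:stop} at all radii, we get $A_r(f)\le Cr^{\eps/2}+\delta_j$. In the limit,
\[
r^{-m}\int\phi_r\,\big(1-e^{-|z-\zeta|^2}\big)\,d\lambda\le Cr^{\eps/2}.
\]
Together with \eqref{eq:Lp} and $p>1$, this implies $r^{-m}\int\phi_r|z-\zeta|\,d\lambda\to0$ as $r\to0$. Consequently $u(y)=\zeta$ and
\begin{equation}\label{eq:vbar}
\bar v(r):=r^{-m}\int\phi_r\,dv\to0\qquad\text{as }r\to0 .
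\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
We claim that there is $r\in(0,\rho]$ with
\begin{equation}\label{eq:goodr}
\bar v(r)\le r^{2-m-\eps/2}\,\Delta v(B'(y,r)).
\end{equation}
Otherwise $\bar v>0$ on $(0,\rho]$, and the computation of Lemma~\ref{lem:mean} on $P_0$ gives
\[
r\bar v'(r)=r^{2-m}\int\psi_r\,d\Delta v\le r^{\eps/2}\,\bar v(r).
\]
Then $\log\bar v$ is bounded below, which contradicts \eqref{eq:vbar}.

Fix such an $r$ and put $s:=r/4$. We estimate $\beta_j(y_j,s)$ by means of the affine plane $\{z_j=u(y)+Du(y)(x'-y)\}$. By \eqref{eq:conv} and \eqref{eq:goodr},
\[
\limsup_j\frac{\beta_j(y_j,s)}{a_j}\le\frac Cs\big(\bar v(r)+r^2\big)\le Cs^{-n-\eps/2}(\Delta v+\Le^m)(B'(y,r)).
\]
For large $j$ we have $B'(y,r)\subset B(y_j,8s)$, so $s$ is admissible. This contradiction finishes the proof.
\end{proof}

\subsection{A measure that controls the flatness}

\begin{proposition}\label{prop:measure}
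There is a finite measure $\omega$ on $D$ such that, for every $y\in M^*$ and every $\alpha$ with $0<\alpha<\ldim(\omega,y)-n$,
\[
\beta(y,r)=O(r^\alpha)\qquad\text{as }r\to0 .
\]
\end{proposition}

\begin{proof}
Fix $\Lambda\ge1$ and $\eps\in(0,1)$. Let $\delta$ be given by Proposition~\ref{prop:step} for $\Lambda$, $\eps/2$ and a number $\rho=\rho(d,\eps)$ chosen below. Let $E\subset E(\Lambda,\delta,R)$ be a set whose $R$-neighbourhood is relatively compact in $D$. We shall construct a finite measure $\omega_E$ such that, for $x\in E$ and small $r$,
\begin{equation}\label{eq:control}
\beta(x,r)\le C\delta^{-1}\sup_{0<s\le r}s^{-n-\eps}\omega_E(B(x,s)).
\end{equation}
This suffices. Indeed, for each $\eps=1/k$, $k\ge2$, countably many such sets $E$ cover $M^*$. We let $\omega$ be the sum of all the measures $\omega_E$ with small positive weights.

We use half-open dyadic cubes $Q$ and denote their diameter by $\ell(Q)$. For each cube that meets $E$ and has $\ell(Q)\le R/40$, choose $y_Q\in Q\cap E$. Put $B_Q:=B(y_Q,8\ell(Q))$ and
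\[
a(Q):=\ell(Q)^{-2}\inf_P\int_{B_Q}\dist(x,P)\,d\mu+\delta^{-1}\sigma(B_Q).
\]
Write $\ell=\ell(Q)$. After rescaling, Proposition~\ref{prop:step} gives a measure $\omega_Q$ of mass at most $a(Q)$ and, for every $y\in Q\cap E$, a radius $s=s(y)\le\rho\ell$ with
\[
\max\Big(\beta(y,s),\ \delta\sup_{s\le r\le2\ell}\beta(y,r)\Big)\le(\ell/s)^{\eps/2}s^{-n}\omega_Q(B(y,8s)).
\]
Let $Q_y$ be the dyadic cube containing $y$ with $s/18<\ell(Q_y)\le s/9$. The maximal cubes among the $Q_y$ are called the \emph{children} of $Q$. They are disjoint proper subcubes of $Q$, and they cover $Q\cap E$.

For a child $Q'=Q_y$ of diameter $\ell'$ we define the weight
\[
\pi(Q'):=(\ell\ell')^{\eps/2}\,\omega_Q(B(y_{Q'},145\ell')).
\]
We have $B_{Q'}\subset B(y,s)$ and $B(y,8s)\subset B(y_{Q'},145\ell')$. Hence
\begin{equation}\label{eq:child}
(\ell')^\eps a(Q')\le18^2\,\pi(Q')+\delta^{-1}(\ell')^\eps\sigma(B_{Q'}).
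\end{equation}
If $x\in Q'$ and $\ell'\le r\le\ell$, then $B(x,r)\subset B(y,\max(s,2r))$, and therefore
\begin{equation}\label{eq:between}
\beta(x,r)\le C\delta^{-1}(\ell')^{-n-\eps}\pi(Q').
\end{equation}
For cubes of a given size, the balls $B(y_{Q'},145\ell')$ have bounded overlap. Summing over the sizes $\ell'\le\rho\ell$, we find
\begin{equation}\label{eq:sum}
\sum_{Q'\text{ child of }Q}\pi(Q')\le C_1\rho^{\eps/2}\,\ell^\eps a(Q),\qquad C_1=C_1(d,\eps).
\end{equation}
We choose $\rho$ so that $18^2C_1\rho^{\eps/2}\le\frac12$.

Let $\mathcal G_0$ consist of the finitely many cubes of a fixed diameter $\ell_0\le R/40$ that meet $E$. Let $\mathcal G_{k+1}$ consist of the children of the cubes in $\mathcal G_k$. By \eqref{eq:child} and \eqref{eq:sum}, for $k\ge1$,
\[
\sum_{\mathcal G_{k+1}}\pi(Q)\le\frac12\sum_{\mathcal G_k}\pi(Q)+\delta^{-1}\sum_{\mathcal G_k}\ell(Q)^\eps\sigma(B_Q).
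\]
No cube occurs twice, and the balls $B_Q$ of a given size have bounded overlap. So the last terms are summable in $k$. Thus the measure $\omega_E$ which places the mass $\pi(Q)$ at $y_Q$, for every $Q\in\bigcup_{k\ge1}\mathcal G_k$, is finite.

Each $x\in E$ lies in one cube of every generation. Given $r\le\ell_0$, we pick consecutive cubes $Q\supset Q'$ of this chain with $\ell'\le r\le\ell$. As $y_{Q'}\in B(x,\ell')$, the estimate \eqref{eq:between} gives \eqref{eq:control}.
\end{proof}

\subsection{Existence of tangent planes}

\begin{lem}\label{lem:plane}
Let $y\in M^*$ and $\beta(y,r)=O(r^\alpha)$ for some $\alpha>0$. Then $M$ has a tangent plane $T_y$ at $y$, and
\begin{equation}\label{eq:decay}
\int_{B(y,r)}|T_y^\perp(x-y)|\,d\mu=O(r^{m+1+\alpha}).
\end{equation}
\end{lem}

\begin{proof}
Assume $y=0$. Let $P_r$ be an optimal plane for $\beta(0,r)$, and let $\Pi_r$ be the nearest point projection onto it. Along a subsequence of any sequence $r\to0$, the planes $P_r/r$ and the rescaled varifolds converge. The limit varifold has zero first variation, and $A_s(1)=A_0(y)$ for all $s$. By the constancy theorem, in the open unit ball it is the limit plane with constant multiplicity. This plane contains the origin, and the multiplicity is a positive number determined by $A_0(y)$.

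By compactness, there is therefore $c>0$ such that, for small $r$ and all affine maps $F$,
\[
c\,r^m\sup_{P_r\cap B_r}|F|\le\int_{B_{r/2}}|F\circ\Pi_r|\,d\mu .
\]
For $F=\mathrm{id}-\Pi_{r/2}$, the integrand is at most $\dist(x,P_r)+\dist(x,P_{r/2})$. So $P_r\cap B_r$ lies within $O(r^{1+\alpha})$ of $P_{r/2}$. We sum over dyadic radii. The directions of the $P_r$ converge at the rate $r^\alpha$ to a plane $T_y$, and $\dist(0,P_r)=O(r^{1+\alpha})$. This gives \eqref{eq:decay}. Every limit of the rescaled varifolds is thus supported in $T_y$, and the constancy theorem identifies it.
\end{proof}

\begin{thm}[Tangent planes]\label{thm:tangent}
Let $\vartheta\ge1$, let $dJ(M)$ be of order zero, and let $0\le\alpha<1$. There is a set $\Sigma_\alpha$ of Hausdorff dimension at most $m-1+\alpha$ with the following property. At every $y\in D\setminus\Sigma_\alpha$, either $\mu(B(y,r))=o(r^m)$, or $M$ has a tangent plane $T_y$ and
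\[
\int_{B(y,r)}|T_y^\perp(x-y)|\,d\mu=o(r^{m+1+\alpha}).
\]
\end{thm}

\begin{proof}
With $\omega$ from Proposition~\ref{prop:measure}, put $\Sigma_\alpha:=\Sigma\cup\{\ldim(\omega,\cdot)\le n+\alpha\}$. The dimension bound is (D1). For $y\in M^*\setminus\Sigma_\alpha$, apply Lemma~\ref{lem:plane} with an exponent slightly larger than $\alpha$.
\end{proof}

\section{Structure theorem for rectifiable sets}\label{sec:main}

\subsection{The dimension of the shape derivative}

We first show that $dJ(M)$ has no part of dimension below $m-1$. The proof uses that the kernel $\phi_r\xi$ in \eqref{eq:mean} is odd, so that its double integral against $\sigma$ nearly cancels. This use of antisymmetry is familiar from singular integrals; cf.\ \cite{MV}.

\begin{proposition}\label{prop:lower}
We have $\ldim(\sigma,y)\ge n$ for $\sigma$-a.e.\ $y\in D$.
\end{proposition}

\begin{proof}
Constants depend only on $d$. Let $K\ge5$ be an integer and $\rho:=2^{-K}$. We call $y$ \emph{good below} $R$ if $B(y,R)\subset D$ and
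\[
\int_{B(y,r)}|\eta-\eta(y)|\,d\sigma\le\rho^m\sigma(B(y,r))\qquad\text{for }r\le R .
\]
By the differentiation theorem, $\sigma$-a.e.\ point is good below some $R$.

\medskip\noindent\emph{Step 1.}
Suppose that the origin is good below $8$. Put $\eta_0:=\eta(0)$ and $b:=\mu(B_8)\sigma(B_8)$. We test $\delta V$ with $\eta_0$ times a radial cut-off function, centred at $0$ and at $x$, respectively. This gives
\begin{align}
\sigma(B_4)&\le C\mu(B_8),\label{eq:nc1}\\
\sigma(B(x,r))&\le Cr^{-1}\mu(B(x,2r))+\rho^m\sigma(B_8)\label{eq:nc2}
\end{align}
for $x\in B_3$ and $r\le1$. For $2\le t\le3$ let
\[
I(t,r):=r^{-m}\int_{B_t}\mu(B(x,r))\,d\sigma(x).
\]
We claim that
\begin{equation}\label{eq:I}
I(2,r)\le CKb\qquad\text{for }\rho\le r\le1 .
\end{equation}

Let $t':=t+1/m\le3$, and let $\chi$ be a Lipschitz cut-off function between $B_t$ and $B_{t'}$. Put $k_r(\xi):=r^{-m}\phi(|\xi|/r)\xi$ and $Y(r):=\int\chi(x)A_r(1)\,d\sigma(x)$, where $A_r$ is centred at $x$. By \eqref{eq:mean},
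\[
-rY'(r)\le\iint\chi(x)\,k_r(\tilde x-x)\cdot\eta(\tilde x)\,d\sigma(\tilde x)\,d\sigma(x).
\]
Let $\rho\le r\le\frac14$. Replacing $\eta(\tilde x)$ by $\eta_0$ costs at most $r^{-n}\rho^m\sigma(B_3)\sigma(B_8)\le Crb$, by \eqref{eq:nc1}. Since $k_r$ is odd, we may then replace $\chi(x)$ by $\frac12(\chi(x)-\chi(\tilde x))$. With \eqref{eq:nc2} we arrive at
\[
-rY'(r)\le Crb+Cr^{1-n}\int_{B_{t'}}\sigma(B(x,r))\,d\sigma(x)\le Cr\big(b+I(t',2r)\big).
\]
We have $I(t,r)\le2^mY(2r)$ and $Y(\frac14)\le Cb$. It follows that
\[
I(t,r)\le Cb+C\int_r^1I(t',s)\,ds\qquad\text{for }\rho\le r\le1,
\]
the case $r\ge\frac18$ being trivial. We start from $I(3,r)\le br^{-m}$ and apply this inequality $m$ times. The result is $I(2,r)\le Cb(1+\log(1/r))$, which proves \eqref{eq:I}.

\medskip\noindent\emph{Step 2.}
Let $E$ be a compact set of points that are good below $R$. Choose $y_Q\in Q\cap E$ and $B_Q$ as in the proof of Proposition~\ref{prop:measure}, and fix a dyadic diameter $\ell_0\le R/8$. Put $\ell_k:=\rho^k\ell_0$ and
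\[
S_k:=\ell_k^{-m}\sum_{\ell(Q)=\ell_k,\ Q\cap E\ne\emptyset}\mu(B_Q)\,\sigma(B_Q).
\]
If $\ell(Q')=\ell_{k+1}$ and $x\in B_{Q'}$, then $B_{Q'}\subset B(x,16\ell_{k+1})$. We rescale \eqref{eq:I} about each $y_Q$, take $r=16\rho$, and use the bounded overlap of the $B_{Q'}$. This gives $S_{k+1}\le CKS_k$.

Given $\eps>0$, choose $K$ with $CK\le2^{\eps K}$. Then $S_k=O(\ell_k^{-\eps})$. By \eqref{eq:nc1},
\[
\int_E\ell_k^{-n}\sigma(B(y,\ell_k))\,d\sigma(y)\le CS_k .
\]
Hence $\sum_k\ell_k^{2\eps-n}\sigma(B(y,\ell_k))<\infty$, and so $\ldim(\sigma,y)\ge n-2\eps$, for $\sigma$-a.e.\ $y\in E$. Countably many such sets $E$ cover $\sigma$-almost all of $D$, and $\eps$ is arbitrary.
\end{proof}

\subsection{The structure theorem}

We can now prove our main result.

\begin{thm}[Structure theorem for rectifiable sets]\label{thm:main}
Let $2\le m<d$, and let $M\subset D$ be countably $m$-rectifiable with an integrable, positive integer multiplicity. Suppose that the shape derivative $dJ(M)$ of the area is of order zero. Then the edge set $\Sigma$ has Hausdorff dimension at most $m-1$, and the following holds.
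\begin{itemize}
\item[(i)] At $\sigma$-a.e.\ $y\in D\setminus\Sigma$, the set $M$ has a tangent plane $T_y$, and $\eta(y)\perp T_y$.
\item[(ii)] With the vector measures $h:=\eta\,\sigma|_{D\setminus\Sigma}$ and $g:=\eta\,\sigma|_\Sigma$,
\begin{equation}\label{eq:main}
dJ(M)(X)=h(X^\perp)+g(X|_\Sigma)\qquad\text{for all }X\in C^1_c(D,\R^d).
\end{equation}
\item[(iii)] The measure $|h|$ vanishes on sets of Hausdorff dimension at most $m-1$, and $|g|$ vanishes on sets of Hausdorff dimension less than $m-1$.
\end{itemize}
\end{thm}

\begin{proof}
Item (ii) follows from (i), and (iii) follows from (D2) and Proposition~\ref{prop:lower}. It remains to prove (i).

Let $\omega$ be the measure of Proposition~\ref{prop:measure}. By (D3), $\sigma$-a.e.\ $y\in D\setminus\Sigma$ is a Lebesgue point of $\eta$ at which
\[
0<\alpha_0:=\ldim(\sigma,y)-n<\infty\qquad\text{and}\qquad\ldim(\omega,y)\ge n+\alpha_0 .
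\]
Fix such a point. Choose $\alpha<\alpha_0$ with $(1+\gamma)\alpha>\alpha_0$, so that $\theta_r=O(r^\alpha)$. Since $\phi_r$ is radial and nonincreasing, the Lebesgue point property gives
\[
\delta V(\phi_rv)=\big(\eta(y)\cdot v+o(1)\big)\int\phi_r\,d\sigma\qquad\text{for }v\in\R^d .
\]
We have $\int\phi_r\,d\sigma\ge\sigma(B(y,r/2))$, which is not $O(r^{n+(1+\gamma)\alpha})$. Therefore
\begin{equation}\label{eq:crit}
\delta V(\phi_rv)=O(r^{n+(1+\gamma)\alpha})\quad\Longrightarrow\quad\eta(y)\cdot v=0 .
\end{equation}

Suppose that $y\notin M^*$, so that $q(r):=r^{-m}\mu(B(y,r))\to0$. By \eqref{eq:sob} with $f=\phi_{2r}$, we have for small $r$
\[
q(r)\le C\big(q(2r)+\theta_{2r}\big)^{m/n}\le2^{-1-\alpha m/n}q(2r)+Cr^{\alpha m/n}.
\]
Iteration gives $q(r)=O(r^{\alpha m/n})$. Now $|\delta V(\phi_rv)|\le C|v|r^nq(r)$ and $m/n>1+\gamma$. So \eqref{eq:crit} applies to every $v$, which contradicts $|\eta(y)|=1$.

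Hence $y\in M^*$. By Proposition~\ref{prop:measure} and Lemma~\ref{lem:plane}, the tangent plane $T_y$ exists and \eqref{eq:decay} holds. After a rotation taking $T_y$ to $P_0$, the rescaling of $V$ about $y$ by a small $r$ satisfies the hypotheses of Lemma~\ref{lem:force} with $a=Cr^\alpha$. This gives the hypothesis of \eqref{eq:crit} for every $v\in T_y$. Thus $\eta(y)\perp T_y$.
\end{proof}

The following special case corresponds to submanifolds without boundary.

\begin{cor}\label{cor:noboundary}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\sigma$ vanishes on sets of Hausdorff dimension at most $m-1$. Then
\[
dJ(M)(X)=h(X^\perp)\qquad\text{for all }X\in C^1_c(D,\R^d).
\]
\end{cor}

\begin{rems}\leavevmode
\begin{itemize}
\item[(a)] Property (iii) and the bound for $\dim_{\Ha}\Sigma$ determine the splitting $\eta\sigma=h+g$ uniquely. If $g\ne0$, then $\dim_{\Ha}\Sigma=m-1$.
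\item[(b)] Since $\mu(\Sigma)=0$, the absolutely continuous part of $dJ(M)$ belongs to $h$. So Brakke's theorem is contained in (i).
\item[(c)] The loss $s^{-\eps}$ in Proposition~\ref{prop:step} prevents us from distinguishing between sets of dimension $m-1$ and sets of $\sigma$-finite $\Ha^{m-1}$-measure. We leave open whether (i) holds outside a set of the latter kind.
\end{itemize}
\end{rems}

\section{Application to shape functions}\label{sec:appl}

\subsection{Perimeter and cracks in equilibrium}

We begin with the perimeter, which is the main example in \cite{LP}.

\begin{cor}
Let $d\ge3$, and let $\Omega$ have finite perimeter $\mathrm{Per}(\Omega)$ in $D$. Suppose that $d\,\mathrm{Per}(\Omega)$ is of order zero. Then
\[
d\,\mathrm{Per}(\Omega)(X)=\int X\cdot\nu\,d\mathfrak h+g(X|_\Sigma),\qquad\dim_{\Ha}\Sigma\le d-2 .
\]
Here $\mathfrak h$ is a scalar signed Radon measure. The reduced boundary $\partial^*\Omega$ has a tangent plane at $|\mathfrak h|$-a.e.\ point, and $\nu$ is a unit normal to it.
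\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $M=\partial^*\Omega$. Choose a Borel unit normal $\nu$ to the tangent planes and put $\mathfrak h:=\nu\cdot h$.
\end{proof}

In fracture mechanics, a crack $M$ carries the surface energy $J_k(M):=\int k\,d\mu$, with a toughness $k$. This competes with a bulk energy $J_1$. Equilibrium transfers the structure \eqref{eq:main} to $J_1$, whatever the state equation is.

\begin{cor}
Let $2\le m<d$, let $M$ be countably $m$-rectifiable with an integrable, positive integer multiplicity, and let $0<k\in C^1(D)$. Let $J_1$ be a shape function whose derivative at $M$ is of order zero, and suppose that $dJ_k(M)+dJ_1(M)=0$. Then $dJ(M)$ is of order zero, and $dJ_1(M)$ has the form \eqref{eq:main} with measures satisfying (iii) of Theorem~\ref{thm:main}.
\end{cor}

\begin{proof}
We have
\[
dJ_k(M)(X)=dJ(M)(kX)+\int\nabla k\cdot X^\perp\,d\mu .
\]
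So $dJ(M)$ is of order zero, and we insert \eqref{eq:main}.
\end{proof}

\subsection{Bounded mean curvature}

\begin{cor}
Let $\vartheta\ge1$ and $\sigma\le C\mu$. Then $M$ has a tangent plane at every point of the support of $\mu$ in $D$ outside a set of Hausdorff dimension at most $m-1$.
\end{cor}

\begin{proof}
The density of $\mu$ is at least one on its support \cite[\S17]{Simon}. Apply Theorem~\ref{thm:tangent} with $\alpha=0$.
\end{proof}

\subsection{Sharpness}

A flat $m$-dimensional disc has no tangent plane at its boundary points, and there $\eta$ is the conormal. So the dimension $m-1$ cannot be lowered in Theorem~\ref{thm:main}, nor in Theorem~\ref{thm:tangent} with $\alpha=0$.

For the next two examples, let $D$ be a large open ball and $0<\alpha<1$. Let $\mathsf c$ be the natural probability measure on a self-similar Cantor set $S\subset[0,1]$ of dimension $\alpha$. Let $f$ be the convex function with $f''=\mathsf c$ that vanishes on $(-\infty,0]$.

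\paragraph{A singular normal term.}
Let $M$ be the part in $D$ of the graph $x_{m+1}=f(x_1)$ in $\R^{m+1}\subset\R^d$, with $\vartheta=1$. The measure $\sigma$ is comparable to the lift of $\mathsf c\times\Le^{m-1}$ to the graph. Hence $\Sigma=\emptyset$, and $dJ(M)=h$ is normal and singular with respect to area. For $t\in S$ and small $r$,
\[
f(t+r)+f(t-r)-2f(t)\ge cr^{1+\alpha}.
\]
So the decay in Theorem~\ref{thm:tangent} fails at all points of $M$ with $x_1\in S$. These form a set of dimension $m-1+\alpha$, and the bound for $\dim_{\Ha}\Sigma_\alpha$ is sharp.

\paragraph{Real multiplicities.}
Let $M:=P_0\cap D$ and $\vartheta:=1+f'(x_1)$. Then
\[
dJ(M)(X)=-\int X_1\,d(\mathsf c\times\Le^{m-1}).
\]
Again $\Sigma=\emptyset$, but this derivative is purely tangential. Thus integer multiplicity cannot be dropped in Theorem~\ref{thm:main}, although it is not needed in Theorem~\ref{thm:tangent}.

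\end{document}
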